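# On a Cone with a Random Apex, the Split Closure Nearly Matches Every Short Branch-and-Cut Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the split closure with general branch-and-cut on the corner problem with continuous nonbasic variables, which includes integer programs over simplicial cones. Fix any spanning set of rational rays and any positive rational costs. For all apices outside a set of measure $\delta$, one round of split cuts gives a bound within a factor $O(\delta^{-1}\log^5(2L))$ of the bound given by any proof with $L$ split cuts and split branchings. The ranks and coefficients in that proof are unrestricted, and the factor does not depend on the dimension or the data. Some apices must be excluded, and the factor cannot be reduced to $o(\log L/\log\log L)$. The result follows from a flatness theorem for short proofs that holds for every convex set and every convex extended formulation with continuous additional variables.

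**Key words:** Split closure, branch-and-cut, corner problem, simplicial cone, lattice width, flatness theorem, extended formulation.

## 1. Introduction

Let $r_1,\dots,r_n\in\mathbb Q^m$ span $\mathbb R^m$, let $c\in\mathbb Q^n$ be positive, and let $f\in\mathbb R^m$. The *corner problem* with *apex* $f$ is to minimize $cs$ over the points of
$$C_f=\Big\{(x,s)\ :\ x=f+\sum_{j=1}^n s_jr_j,\ s\ge0\Big\}$$
with $x\in\mathbb Z^m$. This is the multi-row relaxation of a simplex tableau [2]. For $n=m$ it is a pure integer program over a simplicial cone. Its linear programming bound is $0$. Only $f$ modulo $\mathbb Z^m$ matters, and sets of apices are measured in $[0,1)^m$.

A *split cut* [10] is an inequality valid for all points of a relaxation that satisfy $(\pi x\le\pi_0)\vee(\pi x\ge\pi_0+1)$, for some $(\pi,\pi_0)\in\mathbb Z^{m+1}$. The *split closure* is the set of points satisfying all split cuts. We write $z_S(f)$ for the minimum of $cs$ over the split closure of $C_f$.

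Let $Q$ be a convex set of points $(x,y)$, where $x\in\mathbb R^m$ holds the integer variables and $y$ the continuous ones. We call $Q$ an *extended formulation* of its projection $\operatorname{proj}Q$ on the $x$-space. We call $Q$ *$k$-trivial* if some integer matrix $\Pi$ with $k$ rows has $\Pi x\notin\mathbb Z^k$ for all $(x,y)\in Q$.

A *$k$-refutation* of $Q$ is a finite binary tree of convex sets with root $Q$ and $k$-trivial leaves. The children of an inner node $Q'$ are $Q'\cap H$ and $Q'\setminus H$, for a halfspace $H$ with arbitrary real coefficients. We write $z_{k,L}(f)$ for the supremum of the numbers $z$ such that $C_f\cap\{cs<z\}$ has a $k$-refutation with at most $L$ leaves.

Refutations contain branch-and-cut. Branching on a split divides a node into its two children and a 1-trivial middle piece. Adding a split cut removes a 1-trivial piece. Thus a branch-and-cut tree with $L$ nodes and cuts in total proves a bound of at most $z_{1,L}(f)$. For general $k$, one may also add any cut that is valid for the points of the current relaxation with $\Pi x\in\mathbb Z^k$. This covers $k$-branch split cuts and intersection cuts from lattice-free sets of dimension $k$.

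The *fractional lattice width* of a convex set $K\subseteq\mathbb R^m$ containing the origin is
$$\omega(K)=\sup\ \inf_{\pi\in\mathbb Z^m\setminus\{0\}}\ \sum_j\lambda_j|\pi v_j|,$$
where the supremum is over finite families $v_j\in K$, $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. The inner problem asks for a shortest lattice vector in a weighted $l_1$-norm. The number $\omega(K)$ is at most the usual lattice width of $K$, and $\omega(tK)=t\,\omega(K)$ for $t>0$.

Cornuéjols and Li [11] connected membership in the split closure of a simplicial cone to the closest vector problem in the $l_1$-norm, and derived NP-hardness from this connection. Balas and Saxena [3] found the split closure to be strong in computations. In the worst case it can be arbitrarily weak, already for two rows [4]. Probabilistic comparisons with other two-row cuts are more favorable to splits [5, 13, 17]. Bodur, Dash and Günlük [7] showed that an extended formulation can strengthen split cuts.

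Pudlák [21], Dash [12], and Gläser and Pfetsch [15] used interpolation to prove size lower bounds for cutting plane and branching proofs on particular families of 0/1 programs. Bhardwaj and Narayanan [6] recently bounded the split rank of a rational pure integer polyhedron by a polynomial in its encoding length. Rank alone therefore cannot give superpolynomial size bounds for such polyhedra.

This paper uses the lattice connection to determine, up to a polylogarithmic factor, what short proofs achieve on any fixed system of rays with a random apex. Logarithms are to base 2. Put
$$(1)\qquad \ell=\lceil\log(2kL)\rceil,\qquad R=k+4\ell^2,\qquad \Phi(k,L)=\gamma\,\ell^2R\log^3R,$$
where $\gamma$ is a sufficiently large absolute constant. In particular, $\Phi(1,L)=O(\log^5(2L))$.

Theorem 5 states that $\omega(K)\le\Phi(k,L)$ whenever some extended formulation of a translate of $K$ has a $k$-refutation with $L$ leaves. Theorem 7 deduces that
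$$z_{k,L}(f)\le\frac{8\,\Phi(k,L)}{\delta}\,z_S(f)\qquad\text{for all }k\text{ and }L,$$
for every $f$ outside a set of measure $\delta$. Only $n$ split cuts are needed on the right-hand side, and their directions $\pi$ do not depend on $f$. Theorem 9 shows the limits of this statement.

Two restrictions should be noted. We do not give an efficient method for finding the $n$ cuts. Also, the apex must be random in all integer coordinates, so the comparison does not cover Gomory's corner problem with integer nonbasic variables.

The proof borrows several ideas. Balanced division of a proof tree is classical and was applied to cutting planes in [18]. The choice of a flat in Lemma 4 is modeled on density restoration in communication complexity [16]. Stable random variables are a standard way to represent $l_p$-norms [19]. Averaging over many dual lattice vectors, as in Lemma 6, is the idea behind the certificates of Aharonov and Regev [1].

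## 2. Connecting short refutations to the fractional lattice width

We need two known results. The first is the subspace flatness theorem of Reis and Rothvoss [22, Theorem 3], which strengthens a theorem of Kannan and Lovász [20]. We double its constant so that $Y$ need not be closed.

**Lemma 1.** There is a constant $\gamma_1$ with the following property, where $\varphi(d)=\gamma_1\log^3(2d)$. Let $Y\subseteq\mathbb R^d$ be bounded and convex. Suppose that $\operatorname{vol}(BY)\ge\varphi(d)^j$ for every $1\le j\le d$ and every integer matrix $B$ with $B\mathbb Z^d=\mathbb Z^j$. Then $Y$ contains an integer point.

The second is due to Talagrand [23]. See [9] for this form of it.

**Lemma 2.** For any $a_1,\dots,a_n\in\mathbb R^d$ there are numbers $t_j\ge0$, of which $O(d\log(2d))$ are nonzero, such that
$$\tfrac12\sum_j|a_jy|\le\sum_jt_j|a_jy|\le\sum_j|a_jy|\qquad\text{for all }y\in\mathbb R^d.$$

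Let $X$ be a random vector in $\mathbb R^m$ that has a density. We call $X$ *$(\tau,R)$-spread* if, for every $1\le d\le R$ and every $d\times m$ integer matrix $\Pi$ of rank $d$, the density of $\Pi X$ is at most $\tau^{-d}$ almost everywhere.

We show that a large fractional lattice width produces a spread vector, and that a spread vector rules out short refutations.

**Lemma 3.** Let $v_1,\dots,v_n\in\mathbb R^m$ and $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. Suppose that $\sum_j\lambda_j|\pi v_j|\ge w>0$ for all $\pi\in\mathbb Z^m\setminus\{0\}$. Let $R\ge1$ and $h=\log(4nR)$. Then there is a $\big(w/(400hR),R\big)$-spread random vector with values in $\operatorname{conv}(0,v_1,\dots,v_n)$.

*Proof.* In this proof, $\pi$ denotes the usual constant. Let $p=1-1/h$, so that $\frac12\le p<1$. Let $Y_1,\dots,Y_n$ be independent positive $p$-stable variables [14, Section XIII.6]. They satisfy $\mathbb E e^{-\zeta Y_j}=\exp(-\zeta^p)$ for $\operatorname{Re}\zeta\ge0$. Hence, for real $t$,
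$$|\mathbb E e^{itY_j}|=\exp\big(-|t|^p\cos(p\pi/2)\big)\le\exp(-|t|^p/h).$$
Put
$$X=\frac1{64}\sum_j\lambda_jY_jv_j,\qquad T=\frac1{64}\sum_j\lambda_jY_j .$$
Since $\sum_j\lambda_j^p\le n^{1/h}\le2$ and $64^p\ge8$, we have $\mathbb Ee^{-T}\ge e^{-1/4}$. Therefore $(1-e^{-1})\Pr(T>1)\le\frac14$, and $\Pr(T\le1)\ge\frac12$. When $T\le1$, the vector $X$ lies in $\operatorname{conv}(0,v_1,\dots,v_n)$.

Let $\Pi$ be a $d\times m$ integer matrix of rank $d$, and put $N(\xi)=\sum_j\lambda_j|\xi\Pi v_j|$ for $\xi\in\mathbb R^d$. Then $N\ge w$ on $\mathbb Z^d\setminus\{0\}$. By Minkowski's theorem [8], $N$ is a norm whose unit ball has volume at most $(2/w)^d$.

We have $\sum_j b_j^p\ge(\sum_j b_j)^p$ for $b_j\ge0$, and $h^{1/p}\le2h$. It follows that
$$|\mathbb Ee^{i\xi\Pi X}|\le\exp\Big(-\Big(\frac{N(\xi)}{128h}\Big)^p\Big).$$
By Fourier inversion, $\Pi X$ has a density bounded by
$$(2\pi)^{-d}\,(128h)^d\,\Gamma(1+d/p)\,(2/w)^d .$$
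Taking for $\Pi$ the identity shows that $X$ has a density.

For $d\le R$ we have $\Gamma(1+d/p)\le(2R)^{d/p}\le(4R)^d$, because $1/p=1+1/(h-1)$ and $h-1\ge\log(2R)$. The bound above is then at most $(200hR/w)^d$. Conditioning on $T\le1$ at most doubles every density, and gives the required vector. □

**Lemma 4.** Let $Q$ have a $k$-refutation with $L$ leaves, and let $\ell$ and $R$ be as in (1). If a $(\tau,R)$-spread random vector takes its values in a polytope $P\subseteq\operatorname{proj}Q$, then $\tau<400\,\ell\,\varphi(R)$.

*Proof.* Suppose that $\tau\ge400\,\ell\,\varphi(R)$, and put $\theta=\tau/2$ and $\epsilon=1/(8\ell)$. We construct convex subsets of $Q$ that meet fewer and fewer leaves, none of which is $k$-trivial.

A *flat* is an affine subspace $F\subseteq\mathbb R^m$ whose direction space $\operatorname{lin}F$ is spanned by integer vectors. Normalize Lebesgue measure on $F$ so that $\mathbb Z^m\cap\operatorname{lin}F$ has determinant one, using counting measure when $F$ is a point. Let $\rho$ be a Borel density of the spread vector that vanishes outside $P$, and write $\rho_F(S)=\int_{S\cap F}\rho$.

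Fix a direction space of codimension $1\le d\le R$, and choose $\Pi$ with this kernel and with $\Pi\mathbb Z^m=\mathbb Z^d$. The spread condition says that
$$(2)\qquad \rho_F(P)\le\tau^{-d}$$
for almost every flat $F$ with this direction. There are countably many directions, so we may set $\rho=0$ on all exceptional flats. Then (2) holds for every flat of codimension $d\le R$.

A *state of age $t$*, where $0\le t\le2\ell$, consists of a flat $F$ of codimension $d\le R$, a Borel set $S\subseteq P\cap F$, and a bounded Borel map $G:S\to Q$. With $\mu=\rho_F(S)$ and $D=\operatorname{conv}G(S)$, we require:

- **(i)** $\operatorname{proj}G(x)=\alpha x+u$ for some $u$ and some $\alpha\ge(1-\epsilon)^{2t}$, and $\alpha F+u$ contains an integer point.
- **(ii)** $\mu\theta^d\ge(4L)^{-t}$.
- **(iii)** $\rho_{F'}(S)\,\theta^{d'}\le2\mu\theta^d$ for every flat $F'\subseteq F$ of codimension $d'\le R$.
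- **(iv)** $D$ meets at most $(2/3)^tL$ leaves.

All codimensions are taken in $\mathbb R^m$.

To obtain a state of age 0, take $F=\mathbb R^m$ and $S=P$. Triangulate $P$, lift the vertices to $Q$, and let $G$ be the piecewise affine extension. Property (iii) follows from (2).

In any state, $\alpha\ge1-2t\epsilon\ge\frac12$. Also, (2) and (ii) give $2^{-d}\ge(4L)^{-t}$, so
$$(3)\qquad d\le t\log(4L)\le4\ell^2=R-k .$$

**Claim.** In any state, let $S_0\subseteq S$ be a Borel set with $\rho_F(S_0)\ge\mu/2$. Let $Y=\operatorname{conv}(\eta S_0+u_0)$ be contained in $\alpha F+u$, where $\eta\ge\epsilon/6$. Then $Y$ meets $\mathbb Z^m+U'$ for every rational subspace $U'\subseteq\operatorname{lin}F$ of codimension at most $R$.

To prove the claim, put $U=\operatorname{lin}F$. By (i), we may translate $Y$ by an integer vector and assume that $Y\subseteq U$. The case $U'=U$ is then clear.

Otherwise let $e=\dim U-\dim U'$. Choose a linear map $A:U\to\mathbb R^e$ with kernel $U'$ that maps $U\cap\mathbb Z^m$ onto $\mathbb Z^e$. Let $B$ be an integer matrix with $B\mathbb Z^e=\mathbb Z^j$. The flats in $F$ parallel to $\ker(BA)$ have codimension $d+j\le R$. By (iii), $S$ has mass at most $2\mu\theta^{-j}$ on each of them. Fubini's theorem gives
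$$\mu/2\le2\mu\theta^{-j}\,\eta^{-j}\operatorname{vol}(BAY).$$
Hence
$$\operatorname{vol}(BAY)\ge(\eta\theta/4)^j\ge\big(\tau/(384\ell)\big)^j\ge\varphi(R)^j .$$
Since $e\le R$, Lemma 1 shows that $AY$ contains an integer point. This proves the claim.

Now consider a state of age $t$, and let $N$ be the number of leaves met by $D$. The leaves partition $Q$, so $N\ge1$.

Suppose that $N=1$. Then $D$ lies in a leaf. Let $\Pi$ be the matrix showing that this leaf is $k$-trivial. By (3), the subspace $U'=\operatorname{lin}F\cap\ker\Pi$ has codimension at most $R$. The claim, applied to $Y=\operatorname{proj}D$, gives a point of $D$ with $\Pi x\in\mathbb Z^k$, a contradiction.

Thus $N\ge2$, and (iv) forces $t<2\ell$. It remains to construct a state of age $t+1$, since repeating the construction yields a state of age $2\ell$, which is impossible.

Descend from the root, always to a child that has at least as many of the $N$ leaves below it as its sibling. We reach a node $Q'$ that has more than $N/3$ and at most $2N/3$ of these leaves below it. This node is the intersection of $Q$ with fewer than $L$ open or closed halfspaces.

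Let $\bar z\in D$ be the mean of $G$ under the probability measure $\rho_F/\mu$ on $S$, and put
$$G_1(x)=(1-\epsilon)G(x)+\epsilon\bar z\in D.$$

*Case 1: the set $S_1=\{x\in S: G_1(x)\in Q'\}$ has mass at least $\mu/2$.* Put
$$G'=G_1,\qquad D'=D\cap Q',\qquad S_0=S_1,\qquad Z=\operatorname{conv}G_1(S_0).$$

*Case 2: otherwise.* For one of the halfspaces $H$ defining $Q'$, the set $S_1=\{x\in S:G_1(x)\notin H\}$ has mass at least $\mu/(2L)$. Write $H$ as $\{az\le b\}$ or $\{az<b\}$.

The function $\psi(x)=a(G(x)-\bar z)$ has mean zero. Let $M\ge0$ be its supremum on $S$, and choose $x^*\in S$ with $\psi(x^*)\ge M/2$. By Markov's inequality for $M-\psi$, the set $S_0=\{x\in S:\psi(x)\ge-M\}$ has mass at least $\mu/2$. Put
$$G'=G,\qquad D'=D\setminus H,\qquad Z=\tfrac23G(x^*)+\tfrac13\operatorname{conv}G(S_0).$$
Every $z\in Z$ satisfies $az\ge a\bar z$. So for $x\in S_1$, replacing $\bar z$ by $z$ in $G_1(x)$ keeps the point outside $H$.

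In both cases $D'$ is convex and meets at most $2N/3$ leaves, $\rho_F(S_1)\ge\mu/(2L)$, and
$$(4)\qquad (1-\epsilon)G'(x)+\epsilon z\in D'\qquad\text{for all }x\in S_1,\ z\in Z.$$
Moreover, $\operatorname{proj}Z$ is a homothetic copy of $\operatorname{conv}S_0$ with ratio at least $\alpha/3\ge1/6$.

Consider the supremum of $\rho_{F'}(S_1)\theta^{d'}$ over all flats $F'\subseteq F$ of codimension $d'\le R$. It is finite by (iii), and the choice $F'=F$ shows that it is at least $\mu\theta^d/(2L)$. Choose $F'$ attaining at least half of the supremum, and put $S'=S_1\cap F'$. Then $F'$ and $S'$ satisfy (ii) and (iii) at age $t+1$.

Pick $x_0\in S'$. The projection of $(1-\epsilon)G'(x_0)+\epsilon Z$ lies in $\alpha F+u$. It is a homothetic copy of $\operatorname{conv}S_0$ with ratio at least $\epsilon/6$. By the claim, applied in the old state, there is $z\in Z$ with
$$\operatorname{proj}\big((1-\epsilon)G'(x_0)+\epsilon z\big)\in\mathbb Z^m+\operatorname{lin}F'.$$
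Define $G''(x)=(1-\epsilon)G'(x)+\epsilon z$ on $S'$. Its projection is a homothety of ratio at least $(1-\epsilon)^2\alpha$, and the image of $F'$ under this homothety contains an integer point. This is (i). Property (iv) follows from (4). So $(F',S',G'')$ is a state of age $t+1$. □

**Theorem 5.** Let $K\subseteq\mathbb R^m$ be a convex set containing the origin. If some extended formulation of some translate $f+K$ has a $k$-refutation with at most $L$ leaves, then $\omega(K)\le\Phi(k,L)$.

*Proof.* Let $Q$ be the formulation. Since $\Phi$ is nondecreasing in $L$, we may assume that there are exactly $L$ leaves.

We first reduce to the case $m\le kL$. The rows of the matrices attached to the leaves span a nonzero subspace of dimension at most $kL$. Let the rows of $B$ form a basis of the lattice of integer vectors in this subspace. Introduce $x'=Bx$ as the integer variables, and regard $x$ as continuous. This turns $Q$ into an extended formulation of $Bf+BK$.

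Every leaf matrix has the form $\Pi'B$ with $\Pi'$ integer, so the tree is still a $k$-refutation. Also $\omega(BK)\ge\omega(K)$, since $\pi B$ is a nonzero integer vector whenever $\pi$ is. We may therefore assume that $m\le kL$.

Let $0<w<\omega(K)$. Choose $v_j\in K$ and weights $\lambda_j$ with sum one such that $\sum_j\lambda_j|\pi v_j|\ge w$ for all nonzero integer $\pi$. Apply Lemma 2 to the vectors $\lambda_j(v_j,1)\in\mathbb R^{m+1}$.

The choice $y=(0,1)$ shows that the new weights $t_j\lambda_j$ have sum at most one. The choice $y=(\pi,0)$ shows that $\sum_jt_j\lambda_j|\pi v_j|\ge w/2$. The number of nonzero weights is $n'=O(m\log(2m))$, so $h=\log(4n'R)=O(\ell)$.

Lemma 3 and a translation by $f$ give a $\big(w/(800hR),R\big)$-spread vector in a polytope contained in $f+K$. By Lemma 4,
$$w<800hR\cdot400\,\ell\,\varphi(R)=O(\ell^2R\log^3R).$$
Letting $w$ tend to $\omega(K)$ completes the proof. □

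## 3. Connecting the fractional lattice width to the split closure

We return to the corner problem. Put
$$v_j=r_j/c_j,\qquad K=\operatorname{conv}(0,v_1,\dots,v_n),\qquad \omega=\omega(K).$$
Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. For every $\pi\in\mathbb Z^m$, the inequality
$$(5)\qquad\sum_j|\pi r_j|\,s_j\ge\langle\pi f\rangle$$
is a split cut for $C_f$. Indeed, its left-hand side is at least $|\pi x-\pi f|$, which is at least $\langle\pi f\rangle$ on both sides of the disjunction with $\pi_0=\lfloor\pi f\rfloor$. For $\langle\pi f\rangle=\frac12$, this is the $l_1$-expression used in [11].

**Lemma 6.** We have $0<\omega<\infty$. There are nonzero $\pi_1,\dots,\pi_n\in\mathbb Z^m$ and weights $q_i\ge0$ with sum one, all independent of $f$, with the following property. Let $z_0(f)$ be the minimum of $cs$ over the points of $C_f$ that satisfy (5) for $\pi_1,\dots,\pi_n$. Then, for every $f$,
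$$\frac1\omega\sum_iq_i\langle\pi_if\rangle\ \le\ z_0(f)\ \le\ z_S(f)\ \le\ \frac1\omega .$$

*Proof.* The function $x\mapsto|\pi x|$ is convex and vanishes at the origin. So in the definition of $\omega$ it suffices to put weights on $v_1,\dots,v_n$.

The vectors $(|\pi v_1|,\dots,|\pi v_n|)$, for nonzero integer $\pi$, are nonzero and nonnegative and have a common denominator. By Dickson's lemma, finitely many of them are minimal, and each of the others dominates a minimal one. Hence $\omega$ is the value of a finite matrix game in which the maximizer has $n$ pure strategies. This value is positive and finite.

The minimizer has an optimal mixed strategy $q$ supported on at most $n$ vectors $\pi_i$. It satisfies $\sum_iq_i|\pi_ir_j|\le\omega c_j$ for all $j$. Adding the cuts (5) with weights $q_i$ gives the first inequality. The second is clear.

For the third, let $\lambda$ be an optimal strategy of the maximizer and put $s_j=\lambda_j/(\omega c_j)$. Then $cs=1/\omega$, and
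$$\sigma(\pi)=\sum_j|\pi r_j|s_j\ge1\qquad\text{for all }\pi\in\mathbb Z^m\setminus\{0\}.$$
Consider a disjunction $(\pi,\pi_0)$ violated by the corresponding point $(x,s)$.

If $f$ satisfies the disjunction, then $\pi x\ne\pi f$. In that case $s$ lies between $0$ and a large multiple of $s$, and both satisfy the disjunction.

Otherwise $\pi_0<\pi f<\pi_0+1$. Let $s^0$ be the part of $s$ supported on the indices with $\pi r_j=0$. Then $s$ is a convex combination of the points $s^0+(\sigma(\pi)/|\pi r_j|)e_j$ with $\pi r_j\ne0$. At each of them $|\pi x-\pi f|=\sigma(\pi)\ge1$, so the disjunction holds.

Thus $(x,s)$ belongs to the split closure. □

**Theorem 7.** Fix rational rays spanning $\mathbb R^m$ and positive rational costs, and let $0<\delta<1$. Outside a set of apices of measure at most $\delta$,
$$z_{k,L}(f)\le\frac{8\,\Phi(k,L)}\delta\,z_0(f)\le\frac{8\,\Phi(k,L)}\delta\,z_S(f)\qquad\text{for all }k,L\ge1.$$
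Moreover, for every apex $f$,
$$z_{k,L}(f)\le\frac{\Phi(k,L)}\omega\le4\,\Phi(k,L)\int_{[0,1)^m}z_S(f')\,df'.$$

*Proof.* Let $0<z<z_{k,L}(f)$. The set $C_f\cap\{cs\le z\}$ inherits a $k$-refutation with at most $L$ leaves. It is an extended formulation of $f+zK$, so Theorem 5 gives $z\omega\le\Phi(k,L)$. Hence $z_{k,L}(f)\le\Phi(k,L)/\omega$.

Now let $f$ be uniform in $[0,1)^m$. Each $\langle\pi_if\rangle$ is uniform in $[0,\frac12]$, so $g(f)=\sum_iq_i\langle\pi_if\rangle$ has mean $\frac14$. With Lemma 6, this proves the second statement.

If $g(f)<\delta/8$, then the indices with $\langle\pi_if\rangle<\delta/4$ carry more than half of the weight $q$. Their expected weight is $\delta/2$, so this happens with probability at most $\delta$. For all other $f$, Lemma 6 gives
$$(6)\qquad z_0(f)\ge\frac\delta{8\omega},$$
and the first statement follows. □

For example, at nine apices out of ten, any branch-and-cut proof with split cuts and split branchings needs $2^{\Omega(t^{1/5})}$ nodes and cuts to reach $t$ times the split closure bound, for large $t$.

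The result extends to arbitrary polytopes once the formulation may be chosen. Let $K=\operatorname{conv}(0,v_1,\dots,v_n)$ be any full-dimensional rational polytope containing the origin. The *vertex formulation* of $f+tK$ is
$$\Big\{(x,s): x=f+\sum_js_jv_j,\ s\ge0,\ \sum_js_j\le t\Big\}.$$

**Corollary 8.** Suppose that some extended formulation of some translate of $K$ has a $k$-refutation with $L$ leaves. Let $0<\delta<1$ and $0<t<\delta/(8\,\Phi(k,L))$. Then, for all $f$ outside a set of measure at most $\delta$, one round of $n$ split cuts makes the vertex formulation of $f+tK$ empty.

*Proof.* Take $r_j=v_j$ and $c_j=1$. Theorem 5 and (6) give $z_0(f)>t$ outside a set of measure at most $\delta$. □

The last theorem shows that, in Theorem 7, the $n$ cuts cannot be replaced by one, some apices must be excluded, and the factor must grow with $L$. Part (b) is a simple form of the phenomenon found in [4].

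**Theorem 9.** The following hold for simplicial cones with unit costs.

(a) For every $n$ there are $n$ rays for which $z_S(f)$ has mean at least $n/4$, while no single split cut gives a bound above 1.

(b) For every $M$ there is a cone in the plane, with a half-integral apex $f$, such that $z_S(f)\le1$ and $z_{1,2}(f)\ge M$.

(c) For every $m\ge2$ there are $m$ rays such that $z_S(f)\le6$ for all $f$, while $z_{1,L}(f)\ge m/6$ for some $L=m^{O(m)}$ and all $f$ outside a set of measure at most $2^{-m}$. Hence $\Phi(1,L)$ cannot be replaced by $o(\log L/\log\log L)$.

*Proof.* (a) Take $r_j=e_j$. The cuts (5) with $\pi=e_j$ give $z_S(f)\ge\sum_j\langle f_j\rangle$, which has mean $n/4$. If $f$ violates a disjunction $(\pi,\pi_0)$, choose $j$ with $\pi e_j\ne0$. Then $s=e_j$ satisfies the disjunction and has cost 1.

(b) We may assume that $M$ is a positive integer. Take $f=(\frac12,0)$, $r_1=(1,1/M)$ and $r_2=(-1,1/M)$. The halfspace $x_2\le0$ divides $C_f\cap\{cs<M\}$ into the apex and a set on which $0<x_2<1$. Both are 1-trivial, so $z_{1,2}(f)\ge M$.

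If $f$ violates a disjunction $(\pi,\pi_0)$, then the first coordinate of $\pi$ is nonzero, and $|\pi r_1|+|\pi r_2|\ge2$. By the argument in Lemma 6, $s=(\frac12,\frac12)$ is in the split closure.

(c) The $l_1$-ball of radius $m/6$ has volume $(m/3)^m/m!<1$. By the Minkowski–Hlawka theorem [8], there is a matrix $A$ of determinant one with $\|\pi A\|_1>m/6$ for all nonzero integer $\pi$. After a small perturbation preserving the determinant, $A$ is rational. Take its columns as the rays. Uniform weights give $\omega\ge1/6$, so $z_S(f)\le6$ by Lemma 6.

The simplex $(m/6)K$ has volume $(m/6)^m/m!\le2^{-m}$. Hence $f+(m/6)K$ contains no integer point for all $f$ outside a set of measure at most $2^{-m}$.

For such $f$, the flatness theorem [20] gives a primitive integer direction in which the simplex has width $m^{O(1)}$. Divide the simplex along the integer hyperplanes in this direction. The pieces strictly between consecutive hyperplanes are 1-trivial, and the sections are treated recursively. This gives a 1-refutation with $m^{O(m)}$ leaves. □
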